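# The price of covariate shift in semi-supervised linear regression: a third-order minimax rate and a computational barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled samples can reduce the bias of a high-dimensional regression coefficient. The known bounds for this gain do not change when the unlabeled controls come from a different population, which suggests that covariate shift costs nothing. We determine the minimax rate under a shift of any given size and show that it does have a cost. For large shifts, the cost is a product of three estimation errors rather than two. A new estimator attains it, and gives root-$n$ inference in regimes where the usual product sparsity condition fails by a polynomial factor. Under the planted clique conjecture, this improvement is unavailable in polynomial time, and we determine the best polynomial-time rate up to logarithmic factors. The gap between the two rates disappears when there is no shift.

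## 1 Introduction

Unlabeled records are often collected in a different population from the labeled ones. For instance, two hospitals may assign a treatment by the same rule while serving different patients, with outcomes recorded at only one of them. Let $Y_i\in\mathbb R$ be the outcome and let $X_i=(Z_i,W_i^\top)^\top$ consist of a primary predictor $Z_i\in\mathbb R$ and controls $W_i\in\mathbb R^d$. We observe i.i.d. labeled samples $(Y_i,X_i)_{i\in\mathcal I}$ and, independently, i.i.d. unlabeled samples $(X_j)_{j\in\mathcal J}$. Write $n=|\mathcal I|$, $m=|\mathcal J|$ and $N=n+m$, and consider the models

$$
Y_i=Z_i\theta+W_i^\top\alpha^*+\varepsilon_i\quad(i\in\mathcal I),\qquad Z_i=W_i^\top\beta^*+v_i\quad(i\in\mathcal I\cup\mathcal J).\tag{1}
$$

The target is $\theta$, and the nuisance vectors satisfy $\|\alpha^*\|_0\le k$ and $\|\beta^*\|_0\le s$. The two groups share $\beta^*$, but the distribution of the controls may differ between them.

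The supervised problem has been studied by Cai and Guo (2017), Javanmard and Montanari (2018), Bellec and Zhang (2022) and Bradic et al. (2022). Its rate is $n^{-1/2}+\min(k,s)\log d/n$ in the usual sparse regime. Chen and Zhang (2023) showed that unlabeled samples improve on this rate even when the linear model is correct. Their three estimators, each under its own sparsity conditions, together give the bound

$$
n^{-1/2}+\min\left\{\frac{k\log d}{n},\ \frac{s\log d}{(Nn)^{1/2}},\ \frac{(ks)^{1/2}\log d}{(Nn)^{1/2}}\right\}.\tag{2}
$$

Their Theorems S1, S3 and S7 give the same bounds under covariate shift. Their lower bound is of order $n^{-1/2}$, so it does not address the second term.

This leads to the following question: *Is an unlabeled sample from a shifted population worth as much as one from the labeled population?* We show that it is not, and that its worth depends on the computation allowed. Write $K=k\log d$ and $S=s\log d$, and suppose that $n^{1/2}\ll K\le n$ and $K\le S$. The total sample size $N$ that is necessary and sufficient for root-$n$ estimation has the following order.

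| | No shift | Constant shift | Constant shift, polynomial time |
|---|---|---|---|
| $K\le S\le(nK)^{1/2}$ | $K^2$ | $K^2$ | $KS$ |
| $(nK)^{1/2}\le S\le n$ | $K^2$ | $KS^2/n$ | $KS$ |
| $S\ge n$ | $K^2$ | $KS$ | $KS$ |

Necessity in the last column is conditional on the planted clique conjecture and holds up to logarithmic factors. The bound (2) requires $N\gtrsim KS$ in every cell. It is therefore not minimax optimal, although it is essentially the best polynomial-time bound under a constant shift. Our theorems give the full rates for every $k$, including dense $\alpha^*$, and for every size of shift.

## 2 Semi-supervised inference under covariate shift

Let $X_i\sim N(0,\Sigma)$ for $i\in\mathcal I$ and $X_j\sim N(0,\Sigma')$ for $j\in\mathcal J$. Denote the blocks corresponding to the controls by $\Sigma_W$ and $\Sigma_W'$. In (1), $v_i$ is independent of $W_i$, and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$ is independent of $X_i$. The variance of $v_i$ may differ between groups, and $\sigma_v^2$ denotes its labeled value. Put $\gamma^*=(\theta,\alpha^{*\top})^\top$.

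Fix $C_0\ge2$. The class $\mathcal P(k,s,\eta)$ consists of all such models in which $\sigma_\varepsilon^2$ and the eigenvalues of $\Sigma$ and $\Sigma'$ lie in $[1/C_0,C_0]$, and

$$
\|\gamma^*\|_2\le C_0,\qquad\|\alpha^*\|_0\le k,\qquad\|\beta^*\|_0\le s,\qquad\|\Sigma_W-\Sigma'_W\|_{\rm op}\le\eta .
$$

**Assumption 1 (Dimensions).** As $n,d\to\infty$, we have $\log d\ll n$, $s\log d\ll N$, $1\le k\le d$ and $1\le s\le d^\nu$ for a fixed $\nu\in(0,1/2)$.

Constants depend only on $(C_0,\nu)$, and stochastic orders are uniform over the stated class. For an integer $t\ge1$, define

$$
a_t=\min\{1,(t\log d/n)^{1/2}\},\qquad b_t=(t\log d/N)^{1/2}.
$$

These are the errors in estimating a bounded $t$-sparse vector from $n$ and from $N$ observations.

### 2.1 The semi-supervised transported-covariate estimator

Suppose that $m\ge n$ and, for simplicity, that $n$ is even. Split $\mathcal I$ into halves $\mathcal I_1$ and $\mathcal I_2$. For $l=1,2$, let $(\hat\gamma_l,\hat\beta_l)$ be pilot estimates computed from $\mathcal I_l\cup\mathcal J$. Consider the cross-fitted estimator (Chernozhukov et al., 2018; Chen and Zhang, 2023)

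$$
\hat\theta=\frac{\hat\theta_1+\hat\theta_2}2,\qquad
\hat\theta_l=e_1^\top\hat\gamma_l+\frac{\sum_{i\in\mathcal I\setminus\mathcal I_l}(Z_i-W_i^\top\hat\beta_l)(Y_i-X_i^\top\hat\gamma_l)}{\sum_{i\in\mathcal I\setminus\mathcal I_l}(Z_i-W_i^\top\hat\beta_l)Z_i}.\tag{3}
$$

Let $A$ be a sufficiently large constant, and let $c_0$ be the constant in Lemma S2. If $(k+1)\log d\le c_0n/2$, take $\hat\gamma_l$ to be the Dantzig selector (Candès and Tao, 2007) on $\mathcal I_l$ with tuning parameter $A(\log d/n)^{1/2}$. Otherwise take $\hat\gamma_l=0$. Let $\hat\alpha_l$ denote its last $d$ coordinates.

The bias of $\hat\theta_l$ is governed by $h^\top\Sigma_W\delta$, where $h=\alpha^*-\hat\alpha_l$ and $\delta=\beta^*-\hat\beta_l$. The Cauchy–Schwarz inequality gives the product rate $a_kb_s$. When $k\ll s$, one would rather use the sparsity of $h$ together with coordinatewise control of $\Sigma_W\delta$. However, the unlabeled estimating equations control $\Sigma_W'\delta$, which involves the wrong covariance matrix.

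We therefore attach an artificial vector $T_j\in\mathbb R^d$ to each unlabeled observation, so that its cross-moments with $W_j$ imitate the labeled covariance. For a matrix $B$, let $\|B\|_{[t]}$ be the maximum of $u^\top Bw$ over $t$-sparse unit vectors $u$ and $w$. Put $\hat\Sigma_l=|\mathcal I_l|^{-1}\sum_{i\in\mathcal I_l}W_iW_i^\top$. Choose $(T_j)_{j\in\mathcal J}$ to minimize $\sum_j\|T_j\|_2^2$ subject to

$$
\max_{p\le d}\frac1m\sum_{j\in\mathcal J}T_{jp}^2\le A,\qquad
\Big\|\frac1m\sum_{j\in\mathcal J}T_jW_j^\top-\hat\Sigma_l\Big\|_{[t]}\le Aa_t\quad\text{for all }t\le\frac n{\log d}.\tag{4}
$$

With $\lambda=A(\log d/m)^{1/2}$, let $\hat\beta_l$ minimize $\|\beta\|_1$ subject to

$$
\Big\|\frac1m\sum_{j\in\mathcal J}W_j(Z_j-W_j^\top\beta)\Big\|_\infty\le\lambda,\qquad
\Big\|\frac1m\sum_{j\in\mathcal J}T_j(Z_j-W_j^\top\beta)\Big\|_\infty\le\lambda.\tag{5}
$$

An infeasible program returns zero. The *semi-supervised transported-covariate (SS-TC) estimator* $\hat\theta_{\rm TC}$ is (3) with these pilots. It uses neither $s$ nor $\eta$. The program (4) is convex, but its constraints range over exponentially many supports.

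### 2.2 Theoretical properties

The first result places no bound on the shift beyond the eigenvalue conditions.

**Theorem 1.** *Let Assumption 1 hold, $k\le s$ and $m\ge n$. Then, over $\mathcal P(k,s,\infty)$,*

$$
\hat\theta_{\rm TC}-\theta=O_p(n^{-1/2}+a_kb_k+a_kb_sa_s).
$$

*If in addition $k\log d\ll n$ and $N\gg(k^2+a_s^2ks)\log^2d$, then $n^{1/2}(\hat\theta_{\rm TC}-\theta)/\hat\sigma\to N(0,1)$ in distribution, where*

$$
\hat\sigma^2=\frac{\sum_l\sum_{i\in\mathcal I\setminus\mathcal I_l}(Y_i-X_i^\top\hat\gamma_l)^2}{\sum_l\sum_{i\in\mathcal I\setminus\mathcal I_l}(Z_i-W_i^\top\hat\beta_l)^2}=\frac{\sigma_\varepsilon^2}{\sigma_v^2}+o_p(1).
$$

The three factors in $a_kb_sa_s$ are the errors in estimating $\alpha^*$, $\beta^*$, and the action of $\Sigma_W$ on $s$-sparse vectors. The next theorem shows that this third-order term cannot be removed. With $r=\min(k,s)$, define

$$
\psi(\rho)=n^{-1/2}+a_rb_r+\min\{a_r^2,\ \rho\,a_rb_s\},\qquad0\le\rho\le1.\tag{6}
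$$

When $k\log d\le n$, the bound (2) is of order $\psi(1)$.

**Theorem 2.** *Let Assumption 1 hold and $0\le\eta\le1$. The minimax rate over $\mathcal P(k,s,\eta)$ is $\psi(\eta\wedge a_s)$. More precisely, the following statements hold for a constant $c>0$.*

*(a) Some estimator satisfies $\hat\theta-\theta=O_p\{\psi(\eta\wedge a_s)\}$.*

*(b) For all large $n$, every estimator satisfies*

$$
\sup_{P\in\mathcal P(k,s,\eta)}P\{|\hat\theta-\theta|\ge c\,\psi(\eta\wedge a_s)\}\ge0.45 .
$$

*(c) Let $P_0$ be the model in which all observed coordinates are independent $N(0,1)$ variables. For all large $n$, every interval with coverage at least $0.9$ over $\mathcal P(k,s,\eta)$ has expected length at least $c\,\psi(\eta\wedge a_s)$ under $P_0$.*

*The rate over $\mathcal P(k,s,\infty)$ is the same as for $\eta=1$.*

The first two terms of (6) are present without shift, so the third is the price of shift. It stops growing with $\eta$ once $\eta$ reaches $a_s$, because a larger shift can be estimated in the relevant directions and corrected.

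**Remark 1 (Testing for shift does not help).** The model $P_0$ has no shift. By part (c), an interval that guards against shift pays the full price even there, whatever preliminary test it uses. Moreover, in all our lower bounds the entire conditional law of $Z$ given $W$ is common to the two groups. They therefore also hold under the missing at random condition of Chen and Zhang (2023, Section S2).

Solving $\psi(\eta\wedge a_s)=O(n^{-1/2})$ gives the following consequence.

**Corollary 1.** *Let Assumption 1 hold, $n^{1/2}\ll K\le n$, $K\le S$ and $\eta\le1$. Root-$n$ estimation over $\mathcal P(k,s,\eta)$ is possible if and only if*

$$
N\gtrsim K^2+KS\min(\eta^2,S/n).
$$

## 3 Inference in polynomial time

We now ask how much of this gain survives when programs such as (4) are excluded.

### 3.1 The semi-supervised sequentially corrected estimator

The second estimator makes $\|\Sigma_W'\delta\|_\infty$ small and leaves the shift uncorrected. Compute a Dantzig selector $\hat\beta_0$ on half of the unlabeled samples, and number the remaining ones $1,\dots,q$. Put $\zeta=(\log d/q)^{1/2}$, $G_0=0$ and $R=A_1b_s$, where $A_1$ is a sufficiently large constant. For $j=1,\dots,q$, set

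$$
p_j=\sinh(\zeta G_{j-1}),\qquad u_j=Rp_j/\|p_j\|_2,\qquad G_j=G_{j-1}+W_j\{Z_j-W_j^\top(\hat\beta_0+u_j)\}.
$$

Here $\sinh$ acts coordinatewise, and $u_j=0$ if $p_j=0$. The *semi-supervised sequentially corrected (SS-SC) estimator* $\hat\theta_{\rm SC}$ is (3) with

$$
\hat\beta_1=\hat\beta_2=\hat\beta_{\rm SC}=\hat\beta_0+q^{-1}\sum_{j=1}^qu_j .
$$

### 3.2 Theoretical properties

As is customary for reductions to Gaussian problems, algorithms may use real arithmetic and exact sampling from standard distributions. They may also depend on the problem parameters.

**Assumption 2 (Planted clique).** Let $D\to\infty$ and $\kappa\ll D^{1/2}$ along any sequence. Consider testing the random graph $G(D,1/2)$ against the same graph with a clique planted on $\kappa$ uniformly chosen vertices. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities has lower limit at least one.

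**Theorem 3.** *Let Assumption 1 hold and $0\le\eta\le1$.*

*(a) Some polynomial-time estimator satisfies $\hat\theta-\theta=O_p\{\psi(\eta)\}$ over $\mathcal P(k,s,\eta)$.*

*(b) Let Assumption 2 hold, and let $d$ and $N$ be bounded by a power of $n$. There is a constant $c>0$ such that every polynomial-time estimator satisfies*

$$
\liminf_{n\to\infty}\sup_{P\in\mathcal P(k,s,\eta)}P\big[|\hat\theta-\theta|\ge c\,\psi\{\eta\wedge(\log d)^{-3}\}\big]\ge0.45 .
$$

The best polynomial-time rate is thus $\psi(\eta)$. This is sharp up to constants when $\eta\le(\log d)^{-3}$, and up to a factor $\log^3d$ in general. Polynomial-time estimators are minimax optimal when $\eta\le a_s$. For larger shifts their error continues to grow with $\eta$, until it reaches the supervised rate.

For example, take $K=n^{0.6}$, $S=n^{0.8}$, $N=n^{1.2}\log n$, $d=n^2$ and $\eta=1$. Theorem 1 gives asymptotically normal root-$n$ inference. Under Assumption 2, every polynomial-time estimator has worst-case error at least $n^{-0.4}$ up to logarithms. That is the rate of the debiased Lasso with the unlabeled samples thrown away.

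## 4 Discussion

Covariate shift has a statistical cost of third order and, under the planted clique conjecture, a computational cost of second order. The product condition $N\gg ks\log^2d$ reflects the latter.

Our results concern Gaussian designs, a bounded signal-to-noise ratio and $s\le d^\nu$. The estimators in Theorems 2(a) and 3(a) are selected using $(k,s,\eta)$. Theorem 2(c) rules out confidence intervals that adapt to $\eta$, but we do not settle adaptation for point estimation. We also do not know whether the logarithmic loss in Theorem 3(b) can be removed for constant shifts.

---

# Supplementary Materials

## S1 Comparison with existing results

**Comparison with semi-supervised methods.** The model, the form (3) and the use of a Dantzig selector with two constraints come from Chen and Zhang (2023). Their additional constraint uses the labeled covariates and has tolerance of order $(\log d/n)^{1/2}$. Ours uses transported covariates and has tolerance of order $(\log d/N)^{1/2}$. Ying et al. (2026) use unlabeled data to reduce variance under misspecification. Zhang, Ye and Li (2026) allow shifted unlabeled designs in inference assisted by an external model. We know of no earlier matching bounds for the shifted model (1).

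**Comparison with debiasing methods.** The program (4) is a matrix analogue of the balancing programs of Javanmard and Montanari (2014) and Athey et al. (2018). A product of three errors also appears as the bias of the second-order estimators of Robins et al. (2008). Our statistical lower bound uses sparse Gaussian mixtures, as in Cai and Guo (2017), with two supports of different sizes joined by a perturbation of $\Sigma_W$.

The recursion in Section 3.1 is an instance of approachability (Blackwell, 1956) with an exponential potential (Cesa-Bianchi and Lugosi, 2006). See Angelopoulos et al. (2025) for related online debiasing.

**Comparison with computational lower bounds.** The closest work is Xie and Huang (2026). They give evidence of a gap for supervised testing of linear functionals with general loadings, through low-degree bounds and a reduction from sparse canonical correlation analysis. Our target is a single coefficient, for which the supervised problem in our regime has no gap, and our reduction starts from planted clique.

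Reductions from planted clique to sparse covariance problems were given by Berthet and Rigollet (2013) and Gao et al. (2017). Lemma S6 and the cloning steps below assemble devices of Ma and Wu (2015) and Brennan et al. (2018). The additional task here is to generate $Y$ and $Z$ correlated with supports that the reduction does not know, while keeping $\beta^*$ exactly equal in the two groups. Lemma S7 and the proof of Theorem 3(b) do this.

## S2 Auxiliary lemmas

A *flat $t$-sparse vector* is one of the form $t^{-1/2}\mathbf 1_J$ with $|J|=t$. A *noise* matrix or vector has independent $N(0,1)$ entries. The symbols $E$ and $E'$ in matrix expressions denote fresh noise. Let $d_0=\lfloor d/2\rfloor$, and let $\varphi_\mu$ be the $N(\mu,1)$ density.

If $O$ is the overlap of two independent uniform $t$-subsets of $\{1,\dots,d_0\}$, comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives

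$$
\mathbb E(w^O)\le(1+wt/d_0)^t\le\exp(wt^2/d_0),\qquad w\ge1.\tag{S1}
$$

**Lemma S1.** *(a) For every matrix $B$ and all vectors $u,w$,*

$$
|u^\top Bw|\le\|B\|_{[t]}(\|u\|_2+t^{-1/2}\|u\|_1)(\|w\|_2+t^{-1/2}\|w\|_1).
$$

*(b) Let $(U_i,V_i)_{i\le q}$ be i.i.d. centered Gaussian pairs. Suppose that each component has dimension at most $d+1$ and a covariance of bounded operator norm. With probability tending to one, for all $t\le2q/\log d$,*

$$
\Big\|q^{-1}\sum_iU_iV_i^\top-\mathbb E(U_1V_1^\top)\Big\|_{[t]}\le C(t\log d/q)^{1/2}.
$$

**Lemma S2.** *There is a constant $c_0>0$ with the following property. Consider either regression in (1) on $q$ observations from one group, with a $t$-sparse coefficient vector and $t\log d\le c_0q$. Consider a Dantzig selector whose tuning parameter $\lambda$ is a sufficiently large constant times $(\log d/q)^{1/2}$. Additional constraints are allowed if the true vector satisfies them with probability tending to one. Then, with probability tending to one, its error $\delta$ satisfies*

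$$
\|\delta\|_1\le2t^{1/2}\|\delta\|_2,\qquad\|\delta\|_2\le8C_0t^{1/2}\lambda .
$$

When $\hat\gamma_l=0$ is used, $a_k\asymp1$ and $h=\alpha^*$. Hence, for both choices of $\hat\gamma_l$,

$$
\|\hat\gamma_l-\gamma^*\|_2=O_p(a_k),\qquad\|h\|_2=O_p(a_k),\qquad\|h\|_1=O_p(k^{1/2}a_k).\tag{S2}
$$

**Lemma S3.** *If $\|h\|_2=O_p(1)$ and $\|\delta\|_2=o_p(1)$, then*

$$
\{\sigma_v^2+o_p(1)\}(\hat\theta_l-\theta)=\frac2n\sum_{i\in\mathcal I\setminus\mathcal I_l}v_i\varepsilon_i+h^\top\Sigma_W\delta+O_p\Big(\frac{\|h\|_2+\|\delta\|_2}{n^{1/2}}\Big).
$$

**Lemma S4.** *Let Assumption 1 hold and $m\ge n$. Then $\delta=\beta^*-\hat\beta_{\rm SC}$ satisfies $\|\delta\|_2=O_p(b_s)$ and $\|\Sigma'_W\delta\|_\infty=O_p\{(\log d/N)^{1/2}\}$.*

**Lemma S5.** *Let $B$ and $\tilde B$ have orthonormal columns, with $B^\top\tilde B=\Lambda={\rm diag}(\Lambda_i)$ and $\Lambda_i\in[0,1]$. Let $\Gamma$ be symmetric with $\|\Gamma\|_{\rm op}\le1/2$. Denote by $f$, $\tilde f$ and $f_0$ the centered Gaussian densities with covariances $I+B\Gamma B^\top$, $I+\tilde B\Gamma\tilde B^\top$ and $I$. Then*

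$$
\int f\tilde f/f_0\le\exp\Big(\sum_{i,j}\Gamma_{ij}^2\Lambda_i\Lambda_j\Big).
$$

**Lemma S6.** *Let $\max(n,k)\le D$ and $0<\rho\le k^2/(800D\log D)$. There is a randomized polynomial-time map from graphs on $D$ vertices to $n\times D$ matrices with the following properties, up to $o(1)$ in total variation.*

*(a) It maps $G(D,1/2)$ to noise.*

*(b) It maps the graph with a planted $k$-clique to $2\rho^{1/2}gu^\top+E$. Here $u$ is the flat vector on the clique, and $g\sim N(0,I_n)$ is independent of $(u,E)$.*

The last lemma produces a noisy observation of a hidden support without locating that support.

**Lemma S7.** *Let $1\le t\le s\le d^\nu$, $t\le L\le2s^2\log^2d$ and $\mu=(1-2\nu)(\log d)^{1/2}/4$. There is a randomized polynomial-time map from $n\times L$ matrices to pairs $(M,\xi)\in\mathbb R^{n\times d_0}\times\mathbb R^{d_0}$ with the following properties.*

*(a) If the input is noise, then $M$ and $\xi$ are independent noise.*

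*(b) Suppose the input is $wu^\top+E$, with $w$ fixed and $u$ a fixed flat $t$-sparse vector. Uniformly in $(w,u)$, the output is within $o(1)$ in total variation of*

$$
(wx^\top+E,\ \mu t^{1/2}x+E'),
$$

*where $x$ is a uniformly random flat $t$-sparse vector in $\mathbb R^{d_0}$.*

## S3 Proof of auxiliary lemmas

**Proof of Lemma S1.** For (a), sort the coordinates of $u$ by decreasing magnitude and cut them into blocks $u^{(1)},u^{(2)},\dots$ of size $t$. Since $\|u^{(j+1)}\|_2\le t^{-1/2}\|u^{(j)}\|_1$, we have $\sum_j\|u^{(j)}\|_2\le\|u\|_2+t^{-1/2}\|u\|_1$. Do the same for $w$ and expand the bilinear form.

For (b), take a $1/4$-net of the unit sphere on each support. The norm is at most twice a maximum over at most $\{9(d+1)\}^{2t}$ pairs $(u,w)$. Each product $(u^\top U_i)(w^\top V_i)$ has bounded sub-exponential norm, and $t\log d\le2q$. By Bernstein's inequality, a deviation exceeding $(C/2)(t\log d/q)^{1/2}$ has probability at most $2d^{-c'Ct}$ for $C\ge1$. For large $C$, a union bound over the pairs and over $t$ completes the proof. ∎

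**Proof of Lemma S2.** By Gaussian tail bounds, the true vector is feasible with probability tending to one. Minimality of the $\ell_1$-norm then gives $\|\delta\|_1\le2t^{1/2}\|\delta\|_2$. Feasibility of both vectors gives $\|\hat\Sigma\delta\|_\infty\le2\lambda$, where $\hat\Sigma$ is the sample Gram matrix. By Lemma S1,

$$
(C_0^{-1}-9Cc_0^{1/2})\|\delta\|_2^2\le\delta^\top\hat\Sigma\delta\le4\lambda t^{1/2}\|\delta\|_2 .
$$

Choose $c_0$ so that the factor on the left is at least $1/(2C_0)$. ∎

**Proof of Lemma S3.** Let $\mathbb P$ denote the average over $\mathcal I\setminus\mathcal I_l$. Substituting (1) into (3) gives

$$
\hat\theta_l-\theta=\frac{\mathbb P\{(v+W^\top\delta)(\varepsilon+W^\top h)\}}{\mathbb P\{(v+W^\top\delta)Z\}}.
$$

Condition on the training samples. The denominator has mean $\sigma_v^2+\delta^\top\Sigma_W\beta^*$ and variance $O\{(1+\|\delta\|_2^2)/n\}$. Here $\|\Sigma_W\beta^*\|_2\le C_0$, since this vector is part of a column of $\Sigma$. The numerator minus $\mathbb P(v\varepsilon)$ has mean $h^\top\Sigma_W\delta$ and standard deviation $O\{n^{-1/2}(\|h\|_2+\|\delta\|_2+\|h\|_2\|\delta\|_2)\}$. Apply Chebyshev's inequality. ∎

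**Proof of Lemma S4.** Put $\delta_0=\beta^*-\hat\beta_0$. By Lemma S2, $C_0^2\|\delta_0\|_2\le R$ with probability tending to one when $A_1$ is large. Condition on such a $\hat\beta_0$. Then $\|\delta\|_2\le2R$.

Given the past, $g_j=G_j-G_{j-1}$ has mean $\mu_j=\Sigma_W'(\delta_0-u_j)$, and its coordinates have bounded sub-exponential norms. The choice of $u_j$ ensures that

$$
p_j^\top\mu_j\le\|p_j\|_2(C_0\|\delta_0\|_2-R/C_0)\le0 .
$$

Let $\Phi_j=\sum_{i\le d}\cosh(\zeta G_{ji})$. We have $\cosh(x+y)\le\cosh x+y\sinh x+y^2e^{|y|}\cosh x$. Since $\zeta\to0$, it follows that

$$
\mathbb E(\Phi_j\mid\text{past})\le(1+C\zeta^2)\Phi_{j-1}+\zeta p_j^\top\mu_j\le(1+C\zeta^2)\Phi_{j-1}.
$$

Hence $\mathbb E\Phi_q\le d^{1+C}$, and Markov's inequality gives $\|G_q\|_\infty=O_p\{(q\log d)^{1/2}\}$. Bernstein's inequality for martingale differences and a union bound give the same order for $\|G_q-\sum_j\mu_j\|_\infty$. Finally, $\Sigma'_W\delta=q^{-1}\sum_j\mu_j$. ∎

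**Proof of Lemma S5.** Gaussian integration gives

$$
\int f\tilde f/f_0=\det(I-B\Gamma B^\top\tilde B\Gamma\tilde B^\top)^{-1/2}=\det(I-H^2)^{-1/2},\qquad H=\Lambda^{1/2}\Gamma\Lambda^{1/2}.
$$

Since $(1-z)^{-1/2}\le e^z$ on $[0,1/4]$, this is at most $\exp(\|H\|_F^2)$. ∎

**Proof of Lemma S6.** *Step (1): Gaussian entries.* Put $\mu_0=(25\log D)^{-1/2}$ and $f=\min(\varphi_{\mu_0},2\varphi_0)$. For large $D$,

$$
1-\int f\le P\{N(0,1)>(\log2)/\mu_0-\mu_0/2\}\le D^{-4}.
$$

For each pair $i<j$, draw $G_{ij}$ from the density proportional to $f$ if the edge is present, and from the density proportional to $2\varphi_0-f$ otherwise. Rejection sampling from $\varphi_0$ does this with acceptance probability near $1/2$. A fair edge yields $N(0,1)$ and a planted edge yields $N(\mu_0,1)$, each up to $D^{-4}$ in total variation. The total error is $o(1)$.

*Step (2): A rank-one mean.* For $i<j$, put $M_{ij}=(G_{ij}+E_{ij})/\sqrt2$ and $M_{ji}=(G_{ij}-E_{ij})/\sqrt2$. Fill the diagonal with noise and permute the rows uniformly. Condition on the clique $J$ and its image $J'$, and put $\mu_1=\mu_0/\sqrt2$.

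The matrix is $\mu_1\mathbf 1_{J'}\mathbf 1_J^\top+E$, except that its mean vanishes on a uniform matching between $J'$ and $J$. Let $F$ be the number of fixed points of a uniform permutation of $k$ elements. The $\chi^2$-divergence from the law of $\mu_1\mathbf 1_{J'}\mathbf 1_J^\top+E$ is

$$
\mathbb Ee^{\mu_1^2F}-1=\sum_{j=1}^k\frac{(e^{\mu_1^2}-1)^j}{j!}=o(1).
$$

*Step (3): A Gaussian factor.* Multiply on the left by a Haar orthogonal matrix. This gives $M=\mu_1k\,wu^\top+E$, with $w$ uniform on the sphere and independent of $(u,E)$. Draw $\chi^2\sim\chi_D^2$ and put $\omega=2\rho^{1/2}\chi/(\mu_1k)$. On the event $\chi^2\le4D$, whose probability tends to one, we have $\omega\le1$. Return the first $n$ rows of $\omega M+(1-\omega^2)^{1/2}E'$. Since $\chi w\sim N(0,I_D)$, part (b) follows.

Steps (2) and (3) preserve noise, which proves (a). ∎

**Proof of Lemma S7.** Put $\epsilon=(1-2\nu)/2$, $\pi=d^{-\epsilon}$ and $f=\min(\varphi_\mu,\varphi_0/\pi)$. Then

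$$
1-\int f\le P\{N(0,1)>(2-\epsilon/4)(\log d)^{1/2}\}\le1/d .
$$

Draw $\xi\sim N(0,I_{d_0})$, and mark each coordinate $j$ independently with probability $\pi f(\xi_j)/\varphi_0(\xi_j)$. The marginal marking probability is $\pi'=\pi\int f$. Since $\pi'd_0\asymp d^{2\nu+\epsilon}\gg L$, there are at least $L$ marks with probability tending to one.

Place the $L$ input columns at uniformly chosen distinct marked positions, and fill the other columns of $M$ with noise. If there are too few marks, let $M$ be noise. Part (a) is immediate.

For (b), let $J$ be the set of positions that receive the support of $u$. Given $(J,\xi)$, the matrix $M$ is distributed as $t^{-1/2}w\mathbf 1_J^\top+E$. It therefore suffices to identify the law of $(J,\xi)$.

Let $Q$ be the joint law of $\xi$ and the marks, and let $Q_J$ be $Q$ conditioned on every element of $J$ being marked. Consider the comparison experiment that draws $J$ uniformly and then samples from $Q_J$. In both experiments, given $\xi$ and at least $L$ marks, $J$ is a uniform $t$-subset of the marked set. The marginal laws of $\xi$ and the marks are $Q$ and $\bar Q=\mathbb E_JQ_J$. Since $dQ_J/dQ=(\pi')^{-t}1\{J\text{ is marked}\}$, inequality (S1) gives

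$$
\chi^2(\bar Q,Q)=\mathbb E\{(\pi')^{-O}\}-1\le\exp\{t^2/(\pi'd_0)\}-1=o(1).
$$

The two experiments are therefore within $o(1)$ in total variation.

Under $Q_J$, the coordinates of $\xi$ are independent, with density $f/\int f$ on $J$ and $\varphi_0$ elsewhere. This law is within $t/d$ of $N(\mu\mathbf 1_J,I)$ in total variation. ∎

## S4 Proof of the main results

**Proof of Theorem 1.** The vectors $T_j^*=\Sigma_W(\Sigma_W')^{-1}W_j$ have bounded covariance and satisfy $\mathbb E(T_j^*W_j^\top)=\Sigma_W$. Apply Lemma S1(b) to $(T_j^*,W_j)$, to $(T_j^*,T_j^*)$ and to $(W_i,W_i)_{i\in\mathcal I_l}$. It follows that, for large $A$, the program (4) is feasible with probability tending to one.

Its solution depends only on the controls, so it is independent of $(v_j)_{j\in\mathcal J}$. Given the controls, each coordinate of $m^{-1}\sum_jT_jv_j$ is centered Gaussian with variance at most $C_0A/m$. Thus $\beta^*$ is feasible in (5) with probability tending to one. By Lemma S2, $\|\delta\|_2=O_p(b_s)$, and $\|\delta\|_1\le2s^{1/2}\|\delta\|_2$ with probability tending to one.

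If $s\log d>n$, then $a_s=1$, and $|h^\top\Sigma_W\delta|\le C_0\|h\|_2\|\delta\|_2=O_p(a_kb_sa_s)$.

Otherwise, put $\hat B=m^{-1}\sum_jT_jW_j^\top$. The second constraint in (5) gives $\|\hat B\delta\|_\infty\le2\lambda$. By (4) and Lemma S1(b), $\|\Sigma_W-\hat B\|_{[s]}=O_p(a_s)$. Lemma S1(a), (S2) and $k\le s$ now yield

$$
|h^\top\Sigma_W\delta|\le2\lambda\|h\|_1+3\|\Sigma_W-\hat B\|_{[s]}(\|h\|_2+s^{-1/2}\|h\|_1)\|\delta\|_2=O_p(a_kb_k+a_kb_sa_s).
$$

The rate follows from Lemma S3.

Under the additional conditions, this bias is $o_p(n^{-1/2})$ and $\|h\|_2=o_p(1)$. Therefore

$$
n^{1/2}(\hat\theta_{\rm TC}-\theta)=\sigma_v^{-2}n^{-1/2}\sum_{i\in\mathcal I}v_i\varepsilon_i+o_p(1).
$$

Both pilots are consistent in $\ell_2$. By conditional applications of Chebyshev's inequality, the two mean squared residuals are $\sigma_\varepsilon^2+o_p(1)$ and $\sigma_v^2+o_p(1)$. The central limit theorem and Slutsky's theorem complete the proof. ∎

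**Proof of Theorems 2(a) and 3(a).** We may assume $m\ge n$. Otherwise $N\le2n$, and we discard $\mathcal J$ and treat half of the labeled samples as unlabeled. This changes the rates only by constants. We establish three polynomial-time bounds.

*Step (1): The rate $n^{-1/2}+a_k^2$.* If $(k+1)\log d>c_0n/2$, use the estimate zero. Otherwise we follow Javanmard and Montanari (2014). With $\hat\Sigma$ the labeled Gram matrix of $X$, let $\hat u$ minimize $u^\top\hat\Sigma u$ subject to $\|\hat\Sigma u-e_1\|_\infty\le A(\log d/n)^{1/2}$. By Bernstein's inequality, $\Sigma^{-1}e_1$ is feasible with probability tending to one, so $\hat u^\top\hat\Sigma\hat u=O_p(1)$.

For a Dantzig selector $\hat\gamma$, the estimator $e_1^\top\hat\gamma+n^{-1}\sum_i\hat u^\top X_i(Y_i-X_i^\top\hat\gamma)$ has error

$$
n^{-1}\sum_{i\in\mathcal I}\hat u^\top X_i\varepsilon_i+(\hat\Sigma\hat u-e_1)^\top(\gamma^*-\hat\gamma)=O_p(n^{-1/2}+a_k^2).
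$$

*Step (2): The SS-SC estimator.* We have

$$
|h^\top\Sigma_W\delta|\le\|h\|_1\|\Sigma_W'\delta\|_\infty+\eta\|h\|_2\|\delta\|_2 .
$$

By (S2) and Lemmas S3 and S4, its error is $O_p(n^{-1/2}+a_kb_k+\eta a_kb_s)$. By the Cauchy–Schwarz inequality, its error is also $O_p(n^{-1/2}+a_kb_s)$ for any shift.

*Step (3): The rate $n^{-1/2}+a_sb_s$.* If $s\log d>n$, then $a_s=1$ and Step (2) suffices. Otherwise we use a version of the sparsity-robust estimator of Chen and Zhang (2023). Let $\hat\beta$ be the Dantzig selector on $\mathcal J$, and put

$$
\hat v_i=Z_i-W_i^\top\hat\beta,\qquad\hat\xi=n^{-1}\sum_{i\in\mathcal I}W_iY_i,\qquad\hat\Sigma'=m^{-1}\sum_{j\in\mathcal J}W_jW_j^\top .
$$

Let $\hat u$ minimize $u^\top\hat\Sigma'u$ subject to $\|\hat\xi-\hat\Sigma'u\|_\infty\le A(\log d/n)^{1/2}$. The bounded vector $(\Sigma_W')^{-1}\mathbb E\hat\xi$ is feasible with probability tending to one, so $\hat u^\top\hat\Sigma'\hat u=O_p(1)$. Also, $\hat u$ is independent of $(v_j)_{j\in\mathcal J}$. Hence

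$$
\begin{aligned}
\frac1n\sum_{\mathcal I}\hat v_iY_i-\frac1m\sum_{\mathcal J}\hat u^\top W_j\hat v_j
&=\frac1n\sum_{\mathcal I}v_iY_i-\frac1m\sum_{\mathcal J}\hat u^\top W_jv_j+(\hat\xi-\hat\Sigma'\hat u)^\top(\beta^*-\hat\beta)\\
&=\theta\sigma_v^2+O_p(n^{-1/2}+a_sb_s).
\end{aligned}
$$

Divide by $n^{-1}\sum_{\mathcal I}\hat v_i^2=\sigma_v^2+O_p(n^{-1/2}+b_s^2)$ and use $b_s\le a_s$.

*Conclusion.* If $s\le k$, Step (3) attains $\psi(0)$. If $k<s$, the better of Steps (1) and (2) attains $\psi(\eta)$. This proves Theorem 3(a). For $k<s$, the better of Step (1) and Theorem 1 attains $\psi(a_s)$ for any shift. This proves Theorem 2(a) and the upper bound for $\eta=\infty$. ∎

**Proof of Theorem 2(b) and (c).** Under $P_0$ we have $\theta=0$. For each term of (6), we construct a mixture of models with a common value $\theta=\theta_1$, where $|\theta_1|$ has the order of that term. Each mixture will be within $0.1$ of $P_0$ in total variation.

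This suffices. Testing $P_0$ against the mixture shows that an error of at least $|\theta_1|/2$ has probability at least $0.45$ under some model. An interval as in (c) contains both $0$ and $\theta_1$ with $P_0$-probability at least $0.7$. We then take the largest of the three terms.

Below, $c>0$ is a small constant with $6c^2<1-2\nu$. All covariance matrices will be within $O(c)$ of the identity, so the conditions involving $C_0$ hold. We use ${\rm TV}\le(\chi^2)^{1/2}/2$.

*Step (1): The term $n^{-1/2}$.* Modify $P_0$ by giving $Y$ and $Z$ correlation $\theta_1=cn^{-1/2}$. By Lemma S5, $\chi^2\le e^{2c^2}-1$.

*Step (2): The term $a_rb_r$.* Put $a=ca_r$, $b=cb_r$ and $\theta_1=-ab$. Let $x$ be a uniform flat $r$-sparse vector on the first $d_0$ coordinates. In both groups take $W\sim N(0,I)$ and $Z=bx^\top W+v$, with ${\rm var}(v)=1-b^2$. Let

$$
Y=\theta_1Z+ax^\top W+\varepsilon,\qquad{\rm var}(\varepsilon)=1-a^2+\theta_1^2.\tag{S3}
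$$

Then $Y$ and $Z$ are uncorrelated with unit variances. Their covariances with $x^\top W$ are $a(1-b^2)$ and $b$. For an independent copy $\tilde x$, Lemma S5 and (S1) give

$$
1+\chi^2\le\mathbb E\exp\{2(na^2+Nb^2)x^\top\tilde x\}\le\exp(d^{4c^2}r^2/d_0)\to1 .
$$

*Step (3): The price of shift.* Let $\rho_0=\eta\wedge a_s$, which we may assume is positive. Put

$$
a=ca_r,\qquad\rho=c\rho_0,\qquad b=c\min(b_s,a_r/\rho_0),\qquad\theta_1=-ab\rho .
$$

Thus $|\theta_1|=c^3\min(a_r^2,\rho_0a_rb_s)$. Draw $x$ as before. Independently, draw a uniform flat $s$-sparse vector $y$ on the next $d_0$ coordinates. Take

$$
\Sigma_W=I+\rho(xy^\top+yx^\top),\qquad\Sigma_W'=I .
$$

In both groups let $Z=by^\top W+v$ with ${\rm var}(v)=1-b^2$, and define $Y$ by (S3). Then $\alpha^*=ax$, $\beta^*=by$, and the shift has size $\rho\le\eta$.

In the orthonormal directions corresponding to $(Y,Z,x^\top W,y^\top W)$, the labeled covariance minus the identity is

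$$
\Gamma=\begin{pmatrix}0&0&a(1-b^2\rho^2)&a\rho(1-b^2)\\0&0&b\rho&b\\a(1-b^2\rho^2)&b\rho&0&\rho\\a\rho(1-b^2)&b&\rho&0\end{pmatrix},
$$

and it vanishes on the orthogonal complement. In the unlabeled group, the only perturbation is ${\rm cov}(Z,y^\top W)=b$.

For an independent copy $(\tilde x,\tilde y)$, let $O_x=r\,x^\top\tilde x$ and $O_y=s\,y^\top\tilde y$ be the support overlaps. Apply Lemma S5 to every observation, and bound $(x^\top\tilde x)(y^\top\tilde y)$ by $y^\top\tilde y$. This gives

$$
1+\chi^2\le\mathbb E\exp\Big\{2n(a^2+b^2\rho^2)\frac{O_x}r+2(Nb^2+2n\rho^2)\frac{O_y}s\Big\}.
$$

By construction, $na^2$ and $nb^2\rho^2$ are at most $c^2r\log d$, while $Nb^2$ and $n\rho^2$ are at most $c^2s\log d$. Hence (S1) yields

$$
1+\chi^2\le\mathbb E\,d^{6c^2(O_x+O_y)}\le\exp(2d^{6c^2}s^2/d_0)\to1 .\qquad∎
$$

**Proof of Theorem 3(b).** Put $\eta'=\eta\wedge(\log d)^{-3}$. We may argue separately along subsequences. Theorem 2(b) already gives the claim if $\eta'\le a_s$, or if the third term of $\psi(\eta')$ is at most $\psi(0)$. The latter holds whenever $s\le k$ or $k\log d\le n^{1/2}$. We may thus assume

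$$
k<s,\qquad k\log d>n^{1/2},\qquad a_s<\eta',
$$

and it suffices to prove a lower bound of order $\min(a_k^2,\eta'a_kb_s)$.

For a small constant $c>0$, put

$$
a=ca_k,\qquad\rho=c\eta',\qquad b=c\min(b_s,a_k/\eta'),\qquad\tau=1+\rho+a^2\rho^2 .
$$

Since $a_k$ and $b_s$ are at most $a_s$, each of $a,b,\rho$ is at most $c\eta$.

*Step (1): The target models.* Let $x$ and $y$ be disjointly supported unit vectors with at most $k$ and $s$ nonzero entries. Define $\Psi=I+\rho(x+y)(x+y)^\top$ and

$$
\begin{aligned}
\ell_Y&=a\Psi x=a(1+\rho)x+a\rho y,\\
\ell_Z&=b(\Psi+\ell_Y\ell_Y^\top)y=b\rho\{1+a^2(1+\rho)\}x+b\tau y .
\end{aligned}
$$

Let $Y_i,Z_i,g_i$ and the coordinates of $E_i$ be independent standard normal variables. The model $P_{x,y}$ is given by

$$
\begin{aligned}
W_i&=Y_i\ell_Y+Z_i\ell_Z+\rho^{1/2}g_i(x+y)+E_i&&(i\in\mathcal I),\\
W_j&=b\tau Z_jy+\tau^{1/2}E_j&&(j\in\mathcal J).
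\end{aligned}\tag{S4}
$$

We use the following Gaussian conditioning formula. If $U\sim N(0,1)$ and $V-U\ell\sim N(0,\Psi_0)$ is independent of $U$, then

$$
U\mid V\sim N\Big(\frac{\ell^\top\Psi_0^{-1}V}{1+\ell^\top\Psi_0^{-1}\ell},\ \frac1{1+\ell^\top\Psi_0^{-1}\ell}\Big).
$$

Apply it to $(Z,W)$, with $\Psi_0=\Psi+\ell_Y\ell_Y^\top$ in the labeled group and $\Psi_0=\tau I$ in the unlabeled group. In both cases, $\Psi_0^{-1}\ell=by$ and $\ell^\top\Psi_0^{-1}\ell=b^2\tau$. The law of $Z$ given $W$ is therefore common to the groups, with $\beta^*=by/(1+b^2\tau)$.

Next apply it to the pair $(Y,W-Z\ell_Z)$, which is independent of $Z$. This gives

$$
\mathbb E(Y\mid Z,W)=\frac{ax^\top(W-Z\ell_Z)}{1+a^2(1+\rho)}=-ab\rho Z+\frac{ax^\top W}{1+a^2(1+\rho)} .
$$

Hence $\alpha^*$ is $k$-sparse and $\theta=-ab\rho$. All covariance matrices are within $O(c\eta)$ of the identity, so $P_{x,y}\in\mathcal P(k,s,\eta)$ for small $c$.

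Let $P_0'$ be (S4) with $x=y=0$. It also belongs to the class, and it has $\theta=0$.

*Step (2): Two supports with a common factor.* Take a graph on $D=\lceil k^2\log^2d\rceil$ vertices, with clique size $k\ll D^{1/2}$. For large $n$ we have $n\le D\le d$. If $c\le1/1600$, then $\rho\le k^2/(800D\log D)$, so Lemma S6 applies. Let $M$ be its output.

We follow the planted case, ignoring total variation errors of $o(1)$. For a noise matrix $E$, the two matrices $(M\pm E)/\sqrt2$ each equal $(2\rho)^{1/2}gu^\top$ plus noise, and their noise matrices are independent.

Put $L_0=\lfloor s/k\rfloor$ and $s'=kL_0\in[s/2,s]$. To each column of the second matrix, append $L_0-1$ noise columns. Multiply the resulting block on the right by an orthogonal matrix with first row $L_0^{-1/2}\mathbf 1^\top$. This replaces $u$ by a flat $s'$-sparse vector and leaves the noise standard. The second matrix now has $DL_0\le2s^2\log^2d$ columns.

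Apply Lemma S7 to each matrix, conditionally on $(g,u)$. We obtain

$$
\begin{aligned}
M_x&=(2\rho)^{1/2}gx^\top+\text{noise},&\xi_x&=\mu k^{1/2}x+\text{noise},\\
M_y&=(2\rho)^{1/2}gy^\top+\text{noise},&\xi_y&=\mu(s')^{1/2}y+\text{noise}.
\end{aligned}
$$

Here $x,y\in\mathbb R^{d_0}$ are flat with sparsities $k$ and $s'$. The vectors $x,y,g$ and all the noise terms are independent. Append $m$ noise rows to $M_x$ and $M_y$.

*Step (3): The outcome and the primary predictor.* Draw independent noise vectors $\mathbf Y,\mathbf Z\in\mathbb R^n$ and $\mathbf Z'\in\mathbb R^m$. Set

$$
w_x=\begin{pmatrix}a(1+\rho)\mathbf Y+b\rho\{1+a^2(1+\rho)\}\mathbf Z\\0_m\end{pmatrix},\qquad
w_y=\begin{pmatrix}a\rho\mathbf Y+b\tau\mathbf Z\\b\tau^{1/2}\mathbf Z'\end{pmatrix}.
$$

These vectors do not depend on the unknown supports. Since $b\rho\le c^2a_k$, with probability tending to one,

$$
\|w_x\|_2^2\le Cc^2k\log d,\qquad\|w_y\|_2^2\le Cc^2s\log d .
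$$

For small $c$, the vectors $z_x=\sqrt2w_x/(\mu k^{1/2})$ and $z_y=\sqrt2w_y/\{\mu(s')^{1/2}\}$ then have norm at most one. On this event, form

$$
B_x=z_x\xi_x^\top+(I_N-z_xz_x^\top)^{1/2}E,
$$

and define $B_y$ likewise. Off this event, return arbitrary data. Given $(\mathbf Y,\mathbf Z,\mathbf Z',x)$, the matrix $B_x$ is $\sqrt2w_xx^\top$ plus noise, and the analogous statement holds for $B_y$.

Place $(M_x+B_x)/\sqrt2$ and $(M_y+B_y)/\sqrt2$ side by side, adding a noise column if $d$ is odd. Multiply the last $m$ rows by $\tau^{1/2}$. Use these rows as the controls, $\mathbf Y$ as the outcomes and $(\mathbf Z,\mathbf Z')$ as the primary predictor.

Comparison with (S4) shows that, in the planted case, the output is within $o(1)$ in total variation of a mixture of the models $P_{x,y}$. In the null case, $M_x,M_y,\xi_x,\xi_y$ are independent noise up to $o(1)$, so the output is within $o(1)$ of $P_0'$.

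*Step (4): The test.* Since $D\ge n$ and $d,N$ are polynomial in $n$, the reduction runs in time polynomial in $D$. Apply the estimator to its output, and declare a clique if $|\hat\theta|\ge ab\rho/2$. The sum of the two testing errors is at most

$$
2\sup_{P\in\mathcal P(k,s,\eta)}P(|\hat\theta-\theta|\ge ab\rho/2)+o(1).
$$

By Assumption 2, this supremum has lower limit at least $1/2$. Finally, $ab\rho=c^3\min(a_k^2,\eta'a_kb_s)$. ∎
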